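# How Much Do Jammers Gain by Adapting to a Timely Gossip Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends the current version of a file to $n$ nodes, which gossip over an undirected graph at Poisson times, while $\tilde n$ jammers block inter-node links. Kaswan and Ulukus studied the average version age when the jammers never move. We let the jammers observe the entire past, but not the future, and relocate at any instant. With the update and gossip rates held fixed, we determine how much more age they can cause than the best static placement. On every network of maximum degree $D$ the gain is a factor $O(D)$, and there are networks on which it is $\Omega(D)$. In particular, on every bounded-degree network the worst-case age is $\Theta(\Delta^0+\tilde n)$, where $\Delta^0$ is the unjammed age and $\tilde n$ is at most the number of links. On the ring, for $\sqrt n\ll\tilde n\ll n$, the gain is asymptotically between $1.29$ and $24$. On the fully connected network, for $\tilde n=o(n^2)$, it is $1+o(1)$, so permanently isolating nodes is asymptotically optimal among all adaptive attacks.

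## I. Introduction

We study whether the robustness of timely gossip against jamming depends on the jammers standing still. Kaswan and Ulukus [1] placed $\tilde n$ jammers on the links of an $n$-node gossip network. They showed that the ring keeps its $\sqrt n$ version age against $O(\sqrt n)$ jammers. They also showed that the fully connected network keeps its $\log n$ version age against $O(n\log n)$ greedily placed jammers. In both cases the jammed links are chosen once. Freshness, however, moves around the network. A jammer that watches the traffic can surround a node that has just been updated, or retreat with a shrinking group of stale nodes. This raises three questions. Do the thresholds of [1] survive such jammers? By what factor can they beat the best static placement? Which feature of the network limits this factor?

The version age of gossip was introduced by Yates [2], who gave a recursion over sets of nodes and found the scaling for the fully connected network. The ring is treated in [3], and grids, generalized rings and hypercubes in [4]. Maranzatto and Michelen [5] identify the age with a first passage time and determine its order on all bounded-degree graphs. A survey is given in [6]. Adversaries that alter timestamps are studied in [7], and an adversary that chooses when to block a single-hop system is studied in [8].

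Moving link faults are classical in distributed computing [9]. Adaptive and oblivious adversaries in dynamic networks are studied in [10] and [11], where the metric is the time to spread a fixed set of messages. To our knowledge, adaptive link jamming has not been considered for the age of gossip. The recursion of [2] and the time reversal of [5] do not apply to it, because the jammed links depend on the ages.

In this paper we first prove an inequality, valid for any number of jammers, which limits the length of stale runs in any fixed ordering of the nodes. Applying it along a spanning forest, we show that adaptivity gains a factor $O(D)$ on every network of maximum degree $D$ (Theorem 1), and that this order is attained (Theorem 2). We then return to the two networks of [1]. On the ring with $\sqrt n\ll\tilde n\ll n$, adaptivity gains a constant factor larger than one (Theorem 3). On the fully connected network with $\tilde n=o(n^2)$, it does not change even the leading constant (Theorem 4). Both thresholds of [1] therefore hold against all adaptive attacks. These asymptotic statements are for fixed update and gossip rates, as in [1].

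Two earlier ideas guide the upper bound. Kleinberg [12] showed that the sets cut off by $k$ links in a connected graph form a class of VC dimension $O(k)$. Hanneke [13] showed that the logarithmic factor in sampling bounds disappears for error regions that can only shrink. The nodes missing a given version form such a region. Summing the resulting bound over all ages would bring a logarithm back, and Lemma 2 avoids this by treating all ages at once.

## II. Preliminaries

The network is a simple undirected graph on $n\ge2$ nodes. The source generates versions at rate $\lambda_s$ and updates each node at rate $\lambda/n$. Node $u$ updates each of its neighbors at rate $\lambda/\deg(u)$. All of these are independent Poisson processes, and nodes keep the freshest packet they have received. If $N(t)$ and $N_i(t)$ are the versions at the source and at node $i$, the version age is $\Delta_i(t)=N(t)-N_i(t)$. All ages start at zero.

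A *policy* specifies a set $F(t)$ of at most $\tilde n$ inter-node links, on which transmissions in both directions are lost. We require $F$ to be predictable: it may depend on everything strictly before time $t$ and on private randomness. We take $\tilde n$ to be at most the number of links. The average age under $F$ is
$$\Delta^F=\limsup_{T\to\infty}\frac1T\int_0^T\frac1n\sum_i\mathbb E[\Delta_i(t)]\,dt .$$
Let $\Delta^{\rm ad}$ be its supremum over all policies, $\Delta^{\rm st}$ its maximum over constant sets $F$, and $\Delta^0$ its value without jammers. In asymptotic statements, $\lambda_s/\lambda$ is fixed unless we say otherwise.

In the lemmas and proofs we choose the time unit so that $\lambda=1$. Let $X_i(t)$ be the time since the source sent the freshest packet that has reached node $i$. Define $Y^F,Y^{\rm ad},Y^{\rm st},Y^0$ as above with $X_i$ in place of $\Delta_i$. Then
$$\Delta_i(t)=N(t)-N(t-X_i(t)).$$
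For constant $F$, the processes $X_i$ and $N$ are independent, so $\Delta^{\rm st}=\lambda_sY^{\rm st}$ and $\Delta^0=\lambda_sY^0$. Adaptive jammers observe $N$, and for them we use the following substitute.

**Lemma 1.** *For every policy and every $0<\epsilon\le1$, we have $|\Delta^F-\lambda_sY^F|\le\epsilon\lambda_sY^F+1/\epsilon$.*

**Proof:** For fixed $t$, $P(x)=N(t)-N(t-x)$ is a Poisson process on $[0,t]$. Put $U_\pm(x)=\pm(P(x)-\lambda_sx)-\epsilon\lambda_sx$. Since $e^{\pm\epsilon}-1\le\pm\epsilon+\epsilon^2$, both $e^{\epsilon U_\pm}$ are supermartingales. Hence $\mathbb P(\sup U_\pm>z)\le e^{-\epsilon z}$ and $\mathbb E[\sup U_\pm]\le1/\epsilon$. Substitute $x=X_i(t)$ and average. ∎

In particular, $\Delta^{\rm ad}\le2\lambda_sY^{\rm ad}+1$, and $\Delta^{\rm ad}=(1+o(1))\lambda_sY^{\rm ad}$ whenever $Y^{\rm ad}\to\infty$.

For a fixed horizon $T$, write $\langle U\rangle=\frac1T\int_0^T\mathbb E[U(t)]\,dt$. Suppose a potential $\Psi\ge0$ starts at zero and has drift, given the past, at most $U-V$. Then $0\le\mathbb E[\Psi(T)]\le T\langle U-V\rangle$, so
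$$\langle V\rangle\le\langle U\rangle. \tag{1}$$
Drifts can be computed in the usual way because $F$ is predictable: an unjammed link delivers at its nominal rate. All our uses of (1) are uniform in $T$ and in the policy.

## III. Stale Runs in a Line of Nodes

Arrange the nodes in any fixed order $1,\dots,n$, which need not follow the links. Let $Z_i(t)\ge0$ be adapted processes that start at zero, grow at unit rate, and jump only downward. Assume that $Z_i$ is reset to zero whenever the source updates node $i$. Write $\bar Z=\frac1n\sum_iZ_i$.

**Lemma 2.** *At each time, let the line be partitioned into $K(t)$ intervals $I$, which may depend on the state. Then*
$$\Big\langle\frac1n\sum_I|I|\min_{i\in I}Z_i\Big\rangle\le\frac12\langle\bar Z\rangle+6\langle K\rangle .$$

**Proof:** For $a\ge0$, an $a$-*run* is a maximal interval on which $Z_i>a$. Define
$$M_k=\int_0^\infty a^{k-1}\sum_{a\text{-runs }J}\Big(\frac{|J|}n\Big)^k da,\qquad k=1,2,3,$$
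so that $M_1=\bar Z$. For an ordered pair $(i,j)$, let $Z_{ij}$ be the minimum of $Z$ over the interval with endpoints $i$ and $j$. We use the potential $\Psi=\sum_{i,j}Z_{ij}^3$. Between jumps it grows at rate
$$3\sum_{i,j}Z_{ij}^2=3\int_0^\infty2a\sum_{a\text{-runs }J}|J|^2\,da=6n^2M_2 .$$
No jump increases $\Psi$. The source resets $Z_{ij}$ at rate $(|i-j|+1)/n$, and $\sum_{i,j\in J}(|i-j|+1)\ge|J|^3/3$. Source updates therefore decrease $\Psi$ at rate at least
$$\frac1n\int_0^\infty3a^2\sum_{a\text{-runs }J}\frac{|J|^3}3\,da=n^2M_3 .$$
By (1) and the Cauchy–Schwarz inequality, $\langle M_3\rangle\le6\langle M_2\rangle\le6\sqrt{\langle M_1\rangle\langle M_3\rangle}$. Thus $\langle M_3\rangle\le36\langle\bar Z\rangle$.

Put $y_I=\frac{|I|}n\min_IZ$. The intervals with $\min_IZ>a$ are disjoint, and each lies inside an $a$-run. Since $x^3$ is superadditive, $M_3\ge\frac13\sum_Iy_I^3$. Hence $\langle\sum_Iy_I^3\rangle\le108\langle\bar Z\rangle$. Finally, the AM–GM inequality gives $y\le y^3/243+3+3$. Summing over $I$ proves the lemma, because $108/243<1/2$. ∎

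## IV. Bounds on Age of an Arbitrary Network

### A. Upper Bound

Lemma 2 shows that an age profile with few steps has a small average. We next show that, along a spanning forest, the profile has few steps apart from those held by jammers. For a set $R$ of nodes meeting every component, let $\rho(R)=\frac1n\sum_i\operatorname{dist}(i,R)$, with distance counted in hops.

**Lemma 3.** *Suppose every link has rate at least $1/D$ in each direction. Then, for every such $R$ and every policy,*
$$Y^F\le12|R|+26D\rho(R)+24\tilde n .$$

**Proof:** Take a breadth-first forest with roots $R$. Let $p(v)$ be the parent of a non-root node $v$, and write $\rho=\rho(R)$. Let $Z_i$ be the ages obtained by discarding all inter-node transmissions outside the forest, with the process $F(t)$ unchanged. Then $X_i\le Z_i$, and Lemma 2 applies to $Z$.

*Nodes staler than their parents.* Let $\gamma_v=(Z_v-Z_{p(v)})^+$ if the link from $v$ to its parent is unjammed, and $\gamma_v=0$ otherwise. The potential $Z_v$ grows at rate $1$ and decreases at rate at least $\gamma_v/D$. By (1),
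$$\langle\gamma_v\rangle\le D. \tag{2}$$

*Nodes fresher than their parents.* Call $v$ *inverted* if $Z_v<Z_{p(v)}$. Create a token at a node whenever the source updates it. Whenever a node transmits successfully to its parent, move all its tokens to the parent.

We claim that every inverted node holds a token. This is true initially, and each type of event preserves it:

- A source update can create an inversion only at its recipient, which gets a token.
- A transmission from a parent to a child creates no inversion.
- After a transmission from a child to its parent, the child is not inverted. If the parent's age drops, then the child was inverted, so a token moves to the parent.

The total depth of all tokens increases at mean rate $\rho$. Each inverted node with an unjammed parent link decreases it at rate at least $1/D$. By (1), the average number of such nodes is at most $D\rho$.

*The partition.* At each time, cut the forest at every jammed link and at the parent link of every inverted node. The number $k$ of cuts satisfies $\langle k\rangle\le\tilde n+D\rho$. If $i$ lies in a resulting piece with top node $w$, then
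$$Z_w\le Z_i\le Z_w+\sum_{v\in\pi(i)}\gamma_v, \tag{3}$$
where $\pi(i)$ is the set of non-root nodes on the path from $i$ to its root.

List the nodes tree by tree in depth-first preorder. This order is fixed, and every subtree is an interval. Break the list before each root, and at both ends of the subtree below each cut. This gives $K\le|R|+2k$ intervals, each contained in one piece. By (2), (3) and Lemma 2,
$$\langle\bar Z\rangle\le\frac12\langle\bar Z\rangle+6\big(|R|+2\tilde n+2D\rho\big)+D\rho .$$
Rearranging proves the lemma. ∎

A good set $R$ can be read off from the unjammed network. Give every arc, including the arcs from the source, an independent exponential length whose rate is the update rate of that arc. Let $\tau_i$ be the distance from the source to $i$. By [5, Thm. 2], in the absence of jammers $X_i(t)$ has the law of $\min\{\tau_i,t\}$. Hence $Y^0=\frac1n\sum_i\mathbb E[\tau_i]$.

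**Lemma 4.** *There is a random set $R$, meeting every component, with $\mathbb E|R|=Y^0$ and $\mathbb E[\rho(R)]\le6Y^0$.*

**Proof:** Let $R$ consist of the nodes whose shortest path is the direct arc from the source. Write $\tau_i=\min\{\omega_i,\sigma_i\}$, where $\omega_i$ is the length of that arc and $\sigma_i$ is the distance without it. These two variables are independent, so
$$\mathbb P(i\in R)=\mathbb E[1-e^{-\sigma_i/n}]=\mathbb E[\tau_i]/n .$$
Thus $\mathbb E|R|=Y^0$.

Let $k_i$ be the number of arcs on the shortest path to $i$. The first node after the source lies in $R$, so $\operatorname{dist}(i,R)\le k_i-1$. A given path of $k$ arcs has length at most $x$ with probability at most $x^k/k!$ times the product of its rates. The total rate out of each node, and out of the source, is at most $1$. So the expected number of $k$-arc paths from the source with length at most $k/6$ is at most $(k/6)^k/k!\le2^{-k}$.

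For each $i$, either $k_i\le6\tau_i$ or the shortest path to $i$ is one of these paths. Therefore
$$\sum_i\mathbb E[k_i]\le6nY^0+\sum_{k\ge1}k2^{-k}=6nY^0+2 .$$
Subtracting $n\ge2$ and dividing by $n$ completes the proof. ∎

**Theorem 1.** *On every network of maximum degree $D\ge1$,*
$$\Delta^{\rm ad}\le336D\,\Delta^0+48\frac{\lambda_s}{\lambda}\tilde n+1\qquad\text{and}\qquad\Delta^{\rm ad}\le432D\,\Delta^{\rm st}+1 .$$
*If $D$ is bounded and $\lambda_s/\lambda$ is fixed, then $\Delta^{\rm ad}=\Theta(\Delta^0+\tilde n)$.*

**Proof:** Averaging Lemma 3 over the set $R$ of Lemma 4 gives
$$Y^{\rm ad}\le168D\,Y^0+24\tilde n. \tag{4}$$
Static jammers can isolate $\lfloor\tilde n/D\rfloor$ nodes, each of which then has mean age $n$. So $Y^{\rm st}\ge\lfloor\tilde n/D\rfloor$. Also $Y^{\rm st}\ge Y^0=\mathbb E|R|\ge1$. It follows that $\tilde n\le2DY^{\rm st}$ and $Y^{\rm ad}\le216DY^{\rm st}$. Lemma 1 gives both inequalities. The last claim follows from the first inequality and these lower bounds on $Y^{\rm st}$. ∎

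With the unjammed ages from [5], Theorem 1 gives $\Theta(\sqrt n+\tilde n)$ on the ring and $\Theta(n^{1/(k+1)}+\tilde n)$ on the torus of fixed dimension $k$.

The restriction to the past is essential. On a ring with $\tilde n=n^\alpha$ and $\frac12<\alpha<1$, the number of nodes that the source skips during a period of length $n\ln(n/\tilde n)$ is binomial with mean $\tilde n$. Jammers who knew the source's schedule could, with high probability, isolate $\lfloor\tilde n/2\rfloor$ of these nodes in each period. This would give age $\Omega(\tilde n\log n)$.

### B. Lower Bound

The factor $D$ in the comparison with static jammers cannot be improved.

**Theorem 2.** *For every $D\ge5$ there is a connected network of maximum degree $D$ with $n=\Theta(D^{13})$ nodes, and a budget $\tilde n=\Theta(D^3)$, such that $\Delta^{\rm st}=O(D^2)$ and $\Delta^{\rm ad}=\Omega(D^3)$ as $D\to\infty$ with $\lambda_s/\lambda$ fixed.*

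**Proof:** Let $d=D-3$, let $L$ be the power of two in $[d^3,2d^3)$, and take $\tilde n=L$.

We first build a tree $H$. Its *core* is a complete binary tree with $L^2$ leaves. To each leaf $c$ of the core, attach a path of $L$ edges. The far end $p$ of this path is the root of another complete binary tree with $L^2$ leaves, called a *pocket*.

The network has nodes $(x,a)$ with $x\in H$ and $1\le a\le d$. Each *layer* $H\times\{a\}$ is a copy of $H$, and each *fibre* $\{x\}\times\{1,\dots,d\}$ is a clique. For each pocket we add one more link, its *shortcut*, between $(c,1)$ and $(p,1)$. The maximum degree is $d+3$, and $n=d(2L^4+L^3-1)$. At most a fraction $1/L$ of the nodes lie outside the pockets.

*Adaptive jammers.* Jam the shortcuts of the pockets hit by the last $L$ source updates. Fix $t\ge L/12$ and consider the following events in the window $[t-L/12,t]$:

1. There are more than $L$ source updates.
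2. Some source update lands outside the pockets.
3. There is a chain of $L$ attempted transmissions, the first from the source, and each later one sent by the previous recipient.

The first two events have probability at most $1/12$ each. The expected number of chains is at most $(L/12)^L/L!\le1/4$. So with probability at least $1/2$ none of the events occurs.

In that case, every packet sent by the source in the window starts in a pocket whose shortcut stays jammed until time $t$, and no such packet crosses the long path. These packets reach at most $L$ of the $L^2$ pockets and their paths. At least half of the nodes then have age at least $L/12$. Hence $Y^{\rm ad}\ge L/48$.

*Static jammers.* Fix a set $F$ of at most $L$ links. Some layer $a$ contains at most $L/d$ of them. Let $R$ consist of the root of the core in layer $a$, both ends of every jammed link in layer $a$, and one node from each component of every fibre that $F$ disconnects. A fibre with $j\ge2$ components has lost at least $d(j-1)/2\ge dj/4$ links. Therefore $|R|\le1+6L/d$.

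From any node, move to layer $a$ and walk toward the root of the core. When starting in a pocket with an unjammed shortcut, use the shortcut instead of the long path. This walk changes layers in at most three fibres. If such a fibre is connected, the change takes fewer than $d$ hops. Otherwise, a node of $R$ is fewer than $d$ hops away, and we stop there. If the walk meets a jammed link of layer $a$, it is already at a node of $R$.

Thus $R$ is within $3d+4\log_2L+1$ unjammed hops, with at most $L$ extra hops for nodes on a long path or in a pocket with a jammed shortcut. Those nodes form a fraction at most $2/L$, so $\rho(R)=O(d)$. Apply Lemma 3, with no jammers, to the network with $F$ deleted and the other rates unchanged. It gives
$$Y^{\rm st}=O(L/d+Dd)=O(D^2).$$
Lemma 1 completes the proof. ∎

## V. Average Age of Ring Network with Adaptive Jammers

On the ring, Theorem 1 leaves room only for a constant gain. Such a gain does occur, because two jammers can guard a stale arc and give up the smaller part each time the source hits it.

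**Theorem 3.** *On the ring, if $\tilde n/\sqrt n\to\infty$, $\tilde n/n\to0$ and $\lambda_s/\lambda$ is fixed, then*
$$\frac1{4\ln2-2}-o(1)\le\frac{\Delta^{\rm ad}}{\Delta^{\rm st}}\le24+o(1),$$
*where $1/(4\ln2-2)>1.29$.*

**Proof:** Static jammers split the ring into at most $\tilde n$ lines, and they can create exactly $\tilde n$. A line of $m$ nodes receives source updates at rate $m/n$, so each of its nodes has mean age at least $n/m$. By [1, Thm. 1, Sec. IV-B and Lemma 2], this mean age is at most
$$\frac nm+2\sum_{j=1}^{m-1}\prod_{k=1}^j\frac1{1+2k/n}=\frac nm+O(\sqrt n).$$
Hence $Y^{\rm st}=\tilde n+O(\sqrt n)$. The upper bound follows from (4), $Y^0=O(\sqrt n)$ and Lemma 1.

For the lower bound, choose $b=\lfloor\tilde n/2\rfloor$ disjoint arcs of $m=\lfloor n/b\rfloor$ nodes each. Divide time into periods of length $\sqrt{n\tilde n}$. At the start of a period, two jammers *guard* each arc by blocking the two links that leave it. When the source updates a guarded node, they move so as to guard the longer of the two sub-arcs on either side of that node. At time $t$ into the period, every guarded node has age at least $t$.

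Fix one arc, and let $W_t-1$ be its number of guarded nodes. For each $k=1,\dots,W-1$, the process jumps from $W$ to $\max\{k,W-k\}$ at rate $1/n$. The function $\varphi(u)=1/\max\{u,1-u\}-1$ is unimodal on $[0,1]$, takes values in $[0,1]$, and has integral $\beta=2\ln2-1$. The drift of $1/W$ is therefore
$$\frac1{nW}\sum_{k=1}^{W-1}\varphi\Big(\frac kW\Big)\le\frac1n\Big(\beta+\frac1W\Big).$$
Grönwall's and Jensen's inequalities give
$$\mathbb E[W_t]\ge\frac1{\mathbb E[1/W_t]}\ge\frac{e^{-t/n}}{1/m+\beta t/n}. \tag{5}$$
At time $t$, the contribution of this arc to $\frac1n\sum_i\mathbb E[X_i]$ is at least
$$\frac tn\big(\mathbb E[W_t]-1\big)\ge\frac{e^{-t/n}}{\beta+n/(mt)}-\frac tn .$$
For any fixed $\delta>0$, the right side tends to $1/\beta$ uniformly over $\delta\sqrt{n\tilde n}\le t\le\sqrt{n\tilde n}$. Summing over the arcs gives $Y^{\rm ad}\ge(1-o(1))\tilde n/(2\beta)$, and Lemma 1 finishes the proof. ∎

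The same policy shows why $\lambda_s/\lambda$ is held fixed. Take $\lambda_s=1/n$ and $\tilde n=n^\alpha$ with $\frac12<\alpha<1$, and restart the guards at each version change. Every guarded node then has version age at least one, and (5) gives
$$\Delta^{\rm ad}\ge b\int_0^\infty\lambda_se^{-\lambda_st}\,\frac{\mathbb E[W_t]-1}n\,dt=\Omega(\lambda_s\tilde n\log n)=\Omega(\Delta^{\rm st}\log n).$$
So the additive constant in Theorem 1 cannot be dropped for very slow sources.

## VI. Fully Connected Network

In the fully connected network, adaptive jammers have two natural attacks. They can surround the freshest nodes to delay new versions, or surround the stalest nodes to keep them stale. We show that the two attacks draw on one budget, and that no combination of them, or any other policy, beats permanent isolation to first order.

**Theorem 4.** *On the fully connected network, if $\tilde n=o(n^2)$ and $\lambda_s/\lambda$ is fixed, then both $\Delta^{\rm st}$ and $\Delta^{\rm ad}$ equal*
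$$(1+o(1))\,\frac{\lambda_s}{\lambda}\Big(\ln n+\frac{\tilde n}n\Big).$$

**Proof:** Put $\kappa=\tilde n/n$ and $B=\ln n+\kappa$. Then $B\to\infty$ and $B=o(n)$.

For the lower bound, isolate $\lfloor\kappa\rfloor$ nodes, leaving a clique of $m=n-\lfloor\kappa\rfloor$ nodes. Raising the source rate of each clique node to $1/(n-1)$ can only lower the ages. It makes each mean age in the clique equal to $\frac{n-1}m\sum_{j\le m}\frac1j$, by the formula in [1, proof of Lemma 4]. Hence $Y^{\rm st}\ge(1-o(1))B$.

By Lemma 1, it remains to show that $Y^{\rm ad}\le(1+o(1))B$. Fix $0<\epsilon<1/4$, on which the constants below may depend, and let $n$ be large. Set
$$\theta=\epsilon n,\qquad q=\lceil(1-\epsilon)n\rceil,\qquad s_0=\lceil B/\epsilon^2\rceil,\qquad\ell=\lceil\sqrt B\rceil .$$

*The budget.* Call a node *shielded* if it has fewer than $2\epsilon n$ unjammed links. If $h$ nodes are shielded, counting their jammed links gives
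$$h(n-1-2\epsilon n)\le\min\{2\tilde n,\ \tilde n+h^2\}.$$
The first bound gives $h=o(n)$. The second then gives $h\le h^*:=\kappa/(1-3\epsilon)$. Let $A$ and $A'$ be the numbers of shielded nodes with $X_i\le\theta$ and with $X_i>\theta$, respectively. At all times,
$$A+A'\le h^*. \tag{6}$$

*Two drift inequalities.* Order the ages as $X_{(1)}\le\dots\le X_{(n)}$, breaking ties by label. Put $Q=X_{(q)}$ and $g_s=X_{(s+1)}-X_{(s)}$. Let $c_s$ be the number of unjammed links between the $s$ freshest nodes and the rest. A transmission across this cut from the fresh side lowers $X_{(s+1)}$ by at least $g_s$. Applying (1) to $X_{(s+1)}$,
$$\langle c_sg_s\rangle\le n. \tag{7}$$
Let $e_i=(X_i-Q)^+$ if $i$ is unshielded, and $e_i=0$ otherwise. An unshielded node has at least $\epsilon n$ unjammed links to nodes of age at most $Q$. Applying (1) to $X_i$,
$$\langle e_i\rangle\le1/\epsilon. \tag{8}$$
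For $s_0\le s<q$ we have $s(n-s)\ge\tilde n/\epsilon$, and therefore
$$c_s\ge(1-\epsilon)s(n-s),\qquad\sum_{s=s_0}^{q-1}\frac n{s(n-s)}\le\ln n+O(1). \tag{9}$$

*Age below $\theta$.* We start from
$$\min\{Q,\theta\}\le X_{(A+\ell)}+\sum_{s=A+\ell}^{q-1}g_s\mathbf 1\{X_{(s)}\le\theta\}. \tag{10}$$
By (7) and (9), the terms with $s\ge s_0$ have total average at most $(\ln n+O(1))/(1-\epsilon)$.

If $A+\ell\le s<s_0$ and $X_{(s)}\le\theta$, then at least $\ell$ of the $s$ freshest nodes are unshielded. Since $s_0\le\epsilon n$, this gives $c_s\ge\ell\epsilon n$. By (7), these terms have total average at most $s_0/(\epsilon\ell)=o(B)$.

For the first term of (10), extend the source's transmission processes to negative times, and let $\xi_i$ be the time since the source last updated node $i$. Then $X_i\le\xi_i$, and at each fixed time the $\xi_i$ are independent exponentials of mean $n$. Their order statistics $\xi_{(k)}$ have independent exponential increments with means $n/(n-j)$, $j=0,1,\dots$. Doob's inequality gives
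$$\mathbb E\Big[\max_{k\le s_0}|\xi_{(k)}-k|\Big]=O(\sqrt{s_0}+s_0^2/n)=o(B).$$
As $A+\ell\le s_0$, it follows that $\langle X_{(A+\ell)}\rangle\le\langle A\rangle+o(B)$.

An unshielded node satisfies $\min\{X_i,\theta\}\le\min\{Q,\theta\}+e_i$. The shielded nodes contribute at most $h^*\theta/n=\epsilon h^*$ to the average of $\min\{X_i,\theta\}$. Combining these bounds with (8),
$$\Big\langle\frac1n\sum_i\min\{X_i,\theta\}\Big\rangle\le\langle A\rangle+\frac{\ln n}{1-\epsilon}+\epsilon h^*+o(B). \tag{11}$$

*Age above $\theta$.* The potential $\sum_i(X_i-\theta)^+$ grows at a rate equal to the number of nodes with $X_i>\theta$. This number is at most $A'+\frac2\theta\sum_ie_i+n\mathbf 1\{Q>\theta/2\}$. Source updates decrease the potential at rate $\frac1n\sum_i(X_i-\theta)^+$. By (1) and (8),
$$\Big\langle\frac1n\sum_i(X_i-\theta)^+\Big\rangle\le\langle A'\rangle+\frac2{\epsilon^2}+n\big\langle\mathbf 1\{Q>\theta/2\}\big\rangle. \tag{12}$$

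To bound the last term, fix $t\ge x>0$ and follow the set of nodes holding a packet that the source sent after time $t-x$. While its size is $s<s_0$, the source enlarges it at rate at least $1/2$. While $s_0\le s<q$, gossip enlarges it at rate at least $(1-\epsilon)s(n-s)/n$, whatever the jammers do. By (9), the time it takes to reach size $q$ is stochastically dominated by a sum of independent exponentials of total mean $O(B)$. Such a sum has second moment $O(B^2)$. Thus $\mathbb P(Q(t)>x)=O(B^2/x^2)$, which holds trivially for $t<x$ as well. The last term of (12) is therefore $O(B^2/n)=o(B)$.

Adding (11) and (12) and using (6),
$$Y^{\rm ad}\le\frac{1+\epsilon}{1-3\epsilon}\,\kappa+\frac{\ln n}{1-\epsilon}+o(B).$$
Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

## VII. Conclusion

We compared jammers that observe the past and relocate freely with the best static jammers, for fixed update and gossip rates. The largest gain over networks of maximum degree $D$ is of order exactly $D$. Hence every bounded-degree network tolerates a number of adaptive jammers proportional to its unjammed age, while on some high-degree networks a static analysis understates the damage by a power of $n$. The thresholds $\sqrt n$ and $n\log n$ of [1] both hold against adaptive jammers. Adaptivity raises the leading constant on the ring when $\sqrt n\ll\tilde n\ll n$, and leaves it unchanged on the fully connected network when $\tilde n=o(n^2)$. We have not determined the exact constant for the ring, or the gain on the fully connected network when a constant fraction of its links is jammed.
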